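\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal{H}^{s,r}}
\newcommand{\Wn}{\mathcal{W}_n}
\newcommand{\jo}{\langle\omega\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Range and rate of convergence of the logarithm of the characteristic polynomial of circular Dyson Brownian motion in Sobolev space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logarithm of the characteristic polynomial of stationary circular Dyson Brownian motion, at any fixed $\beta>0$, in the spaces $H^s([0,T])\otimes H_0^r(S^1)$ with $s,r\in\R$. We prove that it converges in distribution to its Gaussian limit if and only if $s<1/2$, $s+r<0$ and $r<\min(1/2,2/\beta)$. For $\beta>4$, convergence therefore fails in some spaces which contain the limit. Whenever the space contains the limit, we also find the quadratic Wasserstein distance to it up to constant factors, except on one half-line of exponents at $\beta=2$, where our bounds differ by at most a logarithm. Forkel and Sauzedde \cite{FS} obtained convergence, without a rate, for $\beta=2$, $0<s<1/2$ and $r<-s$.
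\end{abstract}

\section{Introduction}

The eigenvalues of unitary Brownian motion are the case $\beta=2$ of a family of diffusions on the circle which goes back to Dyson \cite{Dyson}. At equilibrium, and for a large number $n$ of particles, the real and imaginary parts of the logarithm $\log p_n$ of the characteristic polynomial resemble Gaussian free fields on a cylinder. This paper asks in which Sobolev norms that approximation is valid, and how large its error is.

At a fixed time, convergence in all negative Sobolev spaces is due to Hughes, Keating and O'Connell \cite{HKO} for $\beta=2$. For general $\beta$, Webb \cite{Webb} proved convergence in $H^{-\epsilon}$ with $\epsilon>1/2$, and bounded the Wasserstein-$1$ distance from the first $d$ power sums to a Gaussian vector by $O(d^{7/2}/n)$, using the moment estimates of \cite{JM}. See \cite{CN} for a fixed-time coupling through orthogonal polynomials, and \cite{CiLo} for Sobolev convergence in the case of smooth Wigner matrices.

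For the dynamics, Spohn \cite{Spohn} identified the limit of smooth linear statistics for general $\beta$. For $\beta=2$, Bourgade and Falconet \cite{BF} established multi-time Fisher--Hartwig asymptotics and convergence to Gaussian multiplicative chaos. The work closest to ours is that of Forkel and Sauzedde \cite{FS}, recalled as Theorem \ref{thm:FS} below. They point out that time and angle play interchangeable roles for the limit, whereas their argument requires negative regularity in the angle.

We strengthen their theorem in three ways. We allow every $\beta>0$, we decide the question of convergence for every pair of real exponents, and we find the order of the Wasserstein distance, with one exceptional half-line at $\beta=2$ where a logarithm is left open. The range of convergence turns out to be symmetric in time and angle exactly when $\beta\le4$.

The last section contains a factorisation of the spectral weights of the slowly relaxing modes of the process. It is the source of the threshold $2/\beta$.

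\subsection{Context}

Fix $\beta>0$ and put $\alpha=2/\beta$. Let $\theta_1(t),\dots,\theta_n(t)$ be stationary circular Dyson Brownian motion (see Section \ref{sec:DBM}). Using principal branches, we set
\[
\log p_n(t,\theta):=\sum_{j=1}^n\log\big(1-e^{i(\theta_j(t)-\theta)}\big)=\sum_{k\ge1}Y_k(t)e^{-ik\theta},
\qquad Y_k:=-\frac{P_k}{k},\quad P_k:=\sum_{j=1}^ne^{ik\theta_j}.
\]
The limiting field is
\begin{equation}\label{eq:X}
X(t,\theta):=\sum_{k\ge1}A_k(t)e^{-ik\theta},\qquad
\mathrm dA_k=-kA_k\dd t+\sqrt\alpha\dd(W_{2k-1}+iW_{2k}),
\end{equation}
where the $W_p$ are independent standard Brownian motions and the $A_k$ are stationary. Each of $\Re X$ and $\Im X$ has covariance $-\beta^{-1}\log|1-e^{-|t-t'|+i(\theta-\theta')}|$.\footnote{For $\beta=2$ this is the covariance given in \cite{FS}. The series displayed there has an extra factor $k^{-1/2}$ and the opposite sign in the exponent. The form \eqref{eq:X} is the one that matches the expansion of $\log p_n$.} We write $\HH=H^s([0,T])\otimes H_0^r(S^1)$, with norm $\|\cdot\|_{s,r}$ (see Section \ref{sec:Sob}).

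\begin{theorem}[Forkel, Sauzedde \cite{FS}]\label{thm:FS}
If $\beta=2$, $T>0$, $0<s<1/2$ and $\epsilon>s$, then $\log p_n\to X$ in distribution in $\mathcal H^{s,-\epsilon}$.
\end{theorem}

The optimality of the bounds $s<1/2$ and $\epsilon>s$ was proved later, see \cite[Chapter 5]{Forkel}. We call $(s,r)\in\R^2$ \emph{admissible} if
\[
s<\tfrac12,\qquad r<\tfrac12,\qquad s+r<0 .
\]
Let $\Wn:=\inf(\E\|\log p_n-X\|_{s,r}^2)^{1/2}$, where the infimum is over all couplings. For $y>0$ define
\[
\phi_s(y):=\begin{cases}y^{2s},&-1/2<s<1/2,\\ y^{-1}\log(2+y),&s=-1/2,\\ y^{-1},&s<-1/2,\end{cases}
\]
and put
\[
\rho_n:=n^{-2}\sum_{k=1}^nk^{2r+1}\phi_s(k),\qquad
\sigma_n:=n^{2r-2\alpha}\sum_{k=1}^nk^{2\alpha-1}\phi_s(k).
\]
Throughout, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,s,r,T$, and $n$ is large enough in terms of these parameters.

\begin{theorem}[Main Result]\label{thm:main}
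Let $\beta>0$, $T>0$ and $s,r\in\R$. If $(s,r)$ is not admissible, then almost surely $X\notin\HH$. If it is admissible, then $X$ and $\log p_n$ lie in $\HH$ almost surely, and the following hold.
\begin{enumerate}
\item[(i)] If $r<2/\beta$, then $\log p_n\to X$ in distribution in $\HH$. If $r\ge2/\beta$, then $(\log p_n)_n$ is not tight in $\HH$.
\item[(ii)] We have $\Wn^2\lesssim\rho_n+\sigma_n$. We also have $\Wn^2\gtrsim\rho_n+\sigma_n$, except possibly when simultaneously $\beta=2$, $r=-1/2$ and $s\le-1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\beta>0$, let $(s,r)$ be admissible, and put
\[
\kappa:=\min\Big\{1,\ -r-s,\ \frac12-r,\ \frac2\beta-r\Big\}.
\]
Then $n^{-\kappa}\lesssim\Wn\lesssim n^{-\kappa}\log n$, and $\Wn\asymp n^{-\kappa}$ if only one of the four numbers equals $\kappa$. In the spaces of Theorem \ref{thm:FS}, that is for $0<s<1/2$ and $r=-\epsilon<-s$, we have for every $\beta>0$
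\[
\Wn\asymp\begin{cases}n^{-(\epsilon-s)},&\epsilon-s<1,\\ n^{-1}\sqrt{\log n},&\epsilon-s=1,\\ n^{-1},&\epsilon-s>1.\end{cases}
\]
\end{corollary}

\begin{remark}
Admissible pairs with $r\ge2/\beta$ exist precisely when $\beta>4$. Tightness is then destroyed by the single coefficient $Y_n$, which has a slowly varying component of size $n^{-2/\beta}$. The exponent agrees with Haldane's prediction \cite{Haldane} for the oscillating part of density correlations. For the static pair correlation of $\mathrm{Sine}_\beta$, see Assiotis \cite{Assiotis}.
\end{remark}

\begin{remark}
For $\beta=2$ and a fixed time, finitely many power sums are Gaussian up to a superexponentially small error \cite{JL}. The process, in contrast, stays at distance at least of order $1/n$ from its limit in every admissible space.
\end{remark}

\section{Mathematical Preliminaries}

\subsection{Circular Dyson Brownian motion}\label{sec:DBM}

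With $B_1,\dots,B_n$ independent standard Brownian motions, consider
\[
\mathrm d\theta_j=\frac1n\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}{2}\dd t+\sqrt{\frac{2\alpha}{n}}\dd B_j .
\]
This system has a unique strong solution for every $\beta>0$ \cite{CeLe}. The unordered configuration is reversible for the circular $\beta$-ensemble, whose density is proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$ (see \cite[Section 3.2]{Webb}). We use the stationary version indexed by $t\in\R$. For $\beta=2$ it is the eigenvalue process of unitary Brownian motion as normalised in \cite{BF,FS}.

Let $L=\frac\alpha n\sum_j\partial_j^2+\frac1n\sum_{j\neq l}\cot\frac{\theta_j-\theta_l}2\,\partial_j$ be the generator. For symmetric trigonometric polynomials $f,g$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\mathrm df=Lf\dd t+\mathrm dM^f,\qquad \mathrm d\langle M^f,M^g\rangle=\frac{2\alpha}n\sum_j\partial_jf\,\partial_jg\dd t ,
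\end{equation}
where $M^f$ has martingale increments. For $\beta=2$ we will also use \cite[Lemma 12]{Webb}:
\begin{equation}\label{eq:LP}
LP_k=-kP_k-\frac kn\sum_{l=1}^{k-1}P_lP_{k-l}.
\end{equation}

\subsection{Sobolev spaces and their tensor product}\label{sec:Sob}

Let $\jo=(1+\omega^2)^{1/2}$ and $\|u\|_{H^s(\R)}^2=\int\jo^{2s}|\hat u(\omega)|^2\dd\omega$. For $s\in\R$, the space $H^s([0,T])$ consists of the restrictions to $(0,T)$ of elements of $H^s(\R)$, with the quotient norm $\|\cdot\|_s$. For $0<s<1$ this is equivalent to the Slobodeckij norm used in \cite{FS}, see \cite{Hitch}. The space $\HH$ consists of the series $F=\sum_{k\neq0}F_k(t)e^{-ik\theta}$ with
\[
\|F\|_{s,r}^2:=\sum_{k\ne0}|k|^{2r}\|F_k\|_s^2<\infty .
\]

We say that a process $u$ has spectral density $g$ if $\E[u(t)\overline{u(t')}]=\frac1{2\pi}\int e^{i\omega(t-t')}g(\omega)\dd\omega$. For any real nonzero $\chi\in C_c^\infty(\R)$ we then have
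\begin{equation}\label{eq:cutoff}
\E|\widehat{\chi u}|^2=\frac1{2\pi}|\hat\chi|^2*g,\qquad
\E\|\chi u\|_{H^s(\R)}^2=\int\Omega_\chi g,\qquad
\Omega_\chi:=\frac1{2\pi}|\hat\chi|^2*\langle\cdot\rangle^{2s}\asymp\langle\cdot\rangle^{2s},
\end{equation}
the last relation because $\hat\chi$ decays rapidly. From now on we fix a nonzero $\chi\ge0$ in $C_c^\infty((0,T))$. If $\tilde\chi\in C_c^\infty(\R)$ equals $1$ on $[0,T]$, then $\|\chi u\|_{H^s(\R)}\lesssim\|u\|_s\le\|\tilde\chi u\|_{H^s(\R)}$. Hence
\begin{equation}\label{eq:spec}
\E\|u\|_s^2\asymp\int\jo^{2s}g(\omega)\dd\omega .
\end{equation}
The covariance $e^{-y|t|}$ has spectral density $2y/(y^2+\omega^2)$. For $y\gtrsim1$ and $s<1/2$, splitting at $|\omega|=y$ gives
\begin{equation}\label{eq:phi}
\int\jo^{2s}\frac{2y}{y^2+\omega^2}\dd\omega\asymp\frac1y\int_{|\omega|\le y}\jo^{2s}\dd\omega\asymp\phi_s(y).
\end{equation}
For $s\ge1/2$ the first integral diverges. Note that $\phi_s(y)\asymp\phi_s(y')$ when $y\asymp y'$. In particular, stopping the sums in $\rho_n$ and $\sigma_n$ at a fixed fraction of $n$ does not change their order.

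The spectral density of $A_k$ is $g_k^\infty(\omega)=2\alpha/(k^2+\omega^2)$. So $\E\|A_k\|_s^2\asymp\phi_s(k)/k$ for $s<1/2$, and $\E\|X\|_{s,r}^2$ is finite exactly for admissible $(s,r)$. By the Gaussian zero-one law and Fernique's theorem, $\|X\|_{s,r}=\infty$ almost surely in all other cases. This proves the assertions of Theorem \ref{thm:main} about $X$ alone. \emph{From here on $(s,r)$ is admissible.} We record that
\begin{equation}\label{eq:dn}
\sum_{k>n/4}k^{2r}\E\|A_k\|_s^2\asymp d_n:=n^{2r}\phi_s(n),\qquad d_n\lesssim\min(\rho_n,\sigma_n).
\end{equation}

\subsection{Jack polynomials}

Let $\lambda$ be a partition, with conjugate $\lambda'$. A cell $x=(i,j)\in\lambda$ has arm $a_x=\lambda_i-j$, leg $\ell_x=\lambda_j'-i$ and content $c_x=\alpha(j-1)-(i-1)$. Put
\[
j_\lambda=\prod_{x\in\lambda}(\alpha a_x+\ell_x+1)(\alpha a_x+\ell_x+\alpha).
\]
Let $\langle\cdot,\cdot\rangle_\alpha$ be the inner product on symmetric functions for which the products $\prod_kP_k^{m_k}$ are orthogonal, with squared norms $\prod_k(\alpha k)^{m_k}m_k!$. We use the following properties of the Jack functions $J_\lambda$, for which see \cite{Stanley}, \cite[Section VI.10]{Mac}, and also \cite[Lemma 4.2]{JM} for (J3).
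\begin{enumerate}
\item[(J1)] The $J_\lambda$ with $|\lambda|=k$ are an orthogonal basis in degree $k$, and $\langle J_\lambda,J_\lambda\rangle_\alpha=j_\lambda$.
\item[(J2)] Substituting the same number $z$ for every $P_k$ turns $J_\lambda$ into $\prod_{x\in\lambda}(z+c_x)$.
\item[(J3)] In the variables $e^{i\theta_1},\dots,e^{i\theta_n}$, $J_\lambda$ vanishes if $\lambda$ has more than $n$ rows. The others are orthogonal under the circular $\beta$-ensemble, with $\E|J_\lambda|^2=j_\lambda N_\lambda$ and $N_\lambda=\prod_{x\in\lambda}\frac{n+c_x}{n+c_x+\alpha-1}$.
\item[(J4)] We have $LJ_\lambda=-E_\lambda J_\lambda$, where
\begin{equation}\label{eq:energy}
E_\lambda=\frac1n\sum_{x\in\lambda}(n+2c_x+\alpha-1)=\frac1n\sum_j\lambda_j'(n-\lambda_j')+\frac\alpha n\sum_i\lambda_i^2 .
\end{equation}
\end{enumerate}
Below, $\lambda$ is always nonempty with at most $n$ rows. Then $E_\lambda\ge\lambda_1'(n-\lambda_1'+\alpha)/n\ge\min(1,\alpha)$.

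By (J2), the coefficient of $P_{|\lambda|}$ in $J_\lambda$ is $\vartheta_\lambda=\prod_{x\ne(1,1)}c_x$. So (J1) gives $Y_k=-\alpha\sum_{|\lambda|=k}\vartheta_\lambda J_\lambda/j_\lambda$, and (J3), (J4) give
\begin{equation}\label{eq:cov}
\E[Y_k(t)\overline{Y_k(0)}]=\sum_{|\lambda|=k}w(\lambda)e^{-E_\lambda|t|},\qquad w(\lambda):=\frac{\alpha^2\vartheta_\lambda^2N_\lambda}{j_\lambda}.
\end{equation}
This is the known expansion of the density correlation of the Calogero--Sutherland model \cite{Ha,LPS}. We denote the spectral density of $Y_k$ by $g_k$. By \eqref{eq:spec} and \eqref{eq:phi},
\begin{equation}\label{eq:Ynorm}
\E\|Y_k\|_s^2\asymp\sum_{|\lambda|=k}w(\lambda)\phi_s(E_\lambda).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For all $k\ge1$, $\sum_{|\lambda|=k}E_\lambda w(\lambda)=\alpha$.
\item[(b)] If $|\lambda|=k\le n/2$, then $E_\lambda\ge k/2$ and $|E_\lambda-k|\lesssim k^2/n$. For such $k$,
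\[
\E|Y_k(0)|^2=\frac\alpha k\Big(1+(1-\alpha)\frac kn+O\Big(\frac{k^2}{n^2}\Big)\Big).
\]
\item[(c)] For $K\ge n/4$, $\sum_{K<|\lambda|\le2K}w(\lambda)\lesssim n/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By stationarity and \eqref{eq:ito}, $0=\E L|Y_k|^2=2\Re\E[\overline{Y_k}LY_k]+2\alpha$.

(b) The bounds on $E_\lambda$ follow from the two expressions in \eqref{eq:energy}. Each of the $k$ factors of $N_\lambda$ equals $1+(1-\alpha)/n+O(k/n^2)$, and $\sum_{|\lambda|=k}\alpha^2\vartheta_\lambda^2/j_\lambda=\langle Y_k,Y_k\rangle_\alpha=\alpha/k$.

(c) Let $Q=\lfloor n/2\rfloor$, and let $F(\theta)=\sum_{|k|<Q}(1-|k|/Q)e^{ik\theta}\ge0$ be the Fej\'er kernel. For every integer $h$,
\[
\sum_{|k|<Q}\Big(1-\frac{|k|}Q\Big)|P_{h+k}|^2=\sum_{j,l}e^{ih(\theta_j-\theta_l)}F(\theta_j-\theta_l)\le\sum_{j,l}F(\theta_j-\theta_l)\le\sum_{|k|<Q}|P_k|^2 .
\]
By (b) and $P_0=n$, the right side has expectation $O(n^2)$. Covering $(K,2K]$ by $O(K/n)$ windows $[h-Q/2,h+Q/2]$ yields $\sum_{K<k\le2K}\E|P_k|^2\lesssim nK$. Now divide by $K^2$.
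\end{proof}

\section{Proof of the main result Theorem \ref{thm:main}}

We split the field at frequency $n/4$. Below it, we build the Brownian motions in \eqref{eq:X} from the martingales driving the $Y_k$, at a cost $\rho_n$. Above it, we show that $\log p_n$ has mean squared norm of order $\sigma_n$. This gives part (i) and the upper bound. The lower bound comes from moments that distinguish $\log p_n$ from $X$: second moments suffice for $\beta\ne2$, and for $\beta=2$ we also use a third moment.

\subsection{The upper bound and the range of convergence}

\begin{lemma}\label{lem:coupling}
There is a coupling of $\log p_n$ and $X$, not depending on $s,r,T$, such that
\[
\E\|Y_k-A_k\|_s^2\lesssim\frac{k\,\phi_s(k)}{n^2}\qquad\text{for all }k\le n/4 .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor n/4\rfloor$ and $M=\alpha^{-1/2}(\Re M^{Y_1},\Im M^{Y_1},\dots,\Re M^{Y_N},\Im M^{Y_N})$. By \eqref{eq:ito}, $\mathrm d\langle M_p,M_q\rangle=\Gamma_{pq}\dd t$, where
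\[
\Gamma_{pq}=\frac2n\sum_jf_p(\theta_j)f_q(\theta_j),\qquad f_{2k-1}(\theta)=\sin k\theta,\quad f_{2k}(\theta)=-\cos k\theta .
\]
A nonzero trigonometric polynomial of degree at most $N$ has fewer than $n$ zeros. So $\Gamma$ is positive definite when the particles are distinct, which almost surely holds for almost every $t$. Each $(\Gamma-I)_{pq}$ is a sum of at most two terms $\pm\Re P_h/n$ or $\pm\Im P_h/n$ with $1\le h\le\lceil p/2\rceil+\lceil q/2\rceil\le n/2$. Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:Gamma}
\E(\Gamma-I)_{pq}^2\lesssim\max(p,q)/n^2 .
\end{equation}

\emph{Step 1: weighted square roots of $\Gamma$.} For $a\in(0,\infty)^{2N}$ let $\Lambda=\operatorname{diag}(a)$ and $S_a=\Lambda^{-1}(\Lambda\Gamma\Lambda)^{1/2}$, so that $S_aS_a^{\mathsf T}=\Gamma$. We claim that
\begin{equation}\label{eq:bures}
\sum_{p,q}a_p(S_a-I)_{pq}^2\le\sum_{p,q}\frac{2a_pa_q}{a_p+a_q}(\Gamma-I)_{pq}^2 .
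\end{equation}
This is the known bound of the squared Bures distance by the Bures $\chi^2$-divergence (see \cite{BOW}), and we include a proof. The matrix $H=\Lambda^{1/2}S_a\Lambda^{-1/2}-I$ is symmetric, and $I+H\ge0$. The left side of \eqref{eq:bures} equals $\Tr(\Lambda H^2)=\sum_{p,q}\frac{a_p+a_q}2H_{pq}^2$. Moreover $\Delta:=\Lambda^{1/2}(\Gamma-I)\Lambda^{1/2}$ equals $H\Lambda+\Lambda H+H\Lambda H$, so
\[
\sum_{p,q}\Delta_{pq}H_{pq}=\Tr(\Lambda H^2)+\Tr\big(\Lambda H^2(I+H)\big)\ge\Tr(\Lambda H^2).
\]
The Cauchy--Schwarz inequality with weights $(a_p+a_q)/2$ now gives \eqref{eq:bures}.

Put $e_p(a)=\E\sum_q(S_a-I)_{pq}^2$. Since $a_pa_q/(a_p+a_q)\le a_{\max(p,q)}$, \eqref{eq:Gamma} and \eqref{eq:bures} provide a constant $C_0=C_0(\beta)$ such that
\begin{equation}\label{eq:weighted}
\sum_pa_pe_p(a)\le C_0\sum_pa_p\frac{p^2}{n^2}\qquad\text{for all }a\in(0,\infty)^{2N}.
\end{equation}

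\emph{Step 2: randomising the weights.} The convex hull of the vectors $e(a)$ meets the open convex set $\{x:x_p<2C_0p^2/n^2\text{ for all }p\}$. Otherwise, separation would give a nonzero $a^*\in[0,\infty)^{2N}$ with $\sum_pa_p^*e_p(a)\ge2C_0\sum_pa_p^*p^2/n^2$ for all $a$. This contradicts \eqref{eq:weighted} for $a_p=a_p^*+\delta$ and small $\delta>0$. We can therefore take $a$ random, finitely valued and independent of the particles, with $\E e_p(a)\le2C_0p^2/n^2$ for every $p$.

\emph{Step 3: the coupling.} Define $\mathrm dW=S_a^{-1}\mathrm dM$. Given $a$, the bracket of $W$ is $I\dd t$, so $W$ is a two-sided standard Brownian motion in $\R^{2N}$ by L\'evy's theorem. Add independent Brownian motions $W_p$ for $p>2N$, and define $X$ by \eqref{eq:X}. For $k\le N$ put $R_k=(L+k)Y_k$ and $V_k=M^{Y_k}-\sqrt\alpha(W_{2k-1}+iW_{2k})$. As $Y_k$ is bounded, variation of constants gives
\begin{equation}\label{eq:diff}
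Y_k(t)-A_k(t)=\int_{-\infty}^te^{-k(t-u)}R_k(u)\dd u+\int_{-\infty}^te^{-k(t-u)}\dd V_k(u).
\end{equation}
By (J3), (J4) and Lemma \ref{lem:basic}(b), the spectral density of $R_k$ is
\[
\sum_{|\lambda|=k}w(\lambda)(E_\lambda-k)^2\frac{2E_\lambda}{E_\lambda^2+\omega^2}\lesssim\frac1k\cdot\frac{k^4}{n^2}\cdot\frac1k=\frac{k^2}{n^2}.
\]
Since $\mathrm dM-\mathrm dW=(S_a-I)\mathrm dW$, the martingale increments of $V_k$ have variance $\alpha\E[e_{2k-1}(a)+e_{2k}(a)]\lesssim k^2/n^2$ per unit time. So both terms on the right of \eqref{eq:diff} have spectral density $\lesssim(k/n)^2/(k^2+\omega^2)$. We conclude by \eqref{eq:spec} and \eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:tail}
We have $\sum_{k>n/4}k^{2r}\E\|Y_k\|_s^2\asymp\sigma_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:Ynorm} we must estimate $\sum_{|\lambda|>n/4}|\lambda|^{2r}\phi_s(E_\lambda)w(\lambda)$. We use Proposition \ref{prop:slow} below, whose proof is independent of this section. Its part (b) gives the lower bound directly.

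For the upper bound, let $K$ run over $2^jn/4$, $j\ge0$. If $s\ge0$, H\"older's inequality and Lemma \ref{lem:basic}(a),(c) bound the sum by a constant times
\[
\sum_KK^{2r}(n/K)^{1-2s}K^{2s}\lesssim n^{2r+2s}=d_n\lesssim\sigma_n .
\]
If $s<0$, then $\phi_s$ is decreasing. Since $r<1/2$, the partitions with $E_\lambda>n/56$ contribute $\lesssim\phi_s(n)\sum_KK^{2r}n/K\lesssim d_n$. Sort the others into ranges $y/2<E_\lambda\le y$ with $y=2^{-j}n/56\ge1$, extending the last range down to $\min(1,\alpha)$. As $|\lambda|^{2r}\lesssim n^{2r}|\lambda|/n$, Proposition \ref{prop:slow}(a) shows that they contribute $\lesssim n^{2r}\sum_y\phi_s(y)(y/n)^{2\alpha}\lesssim\sigma_n$.
\end{proof}

These two lemmas and \eqref{eq:dn} show that $\log p_n\in\HH$ almost surely and that $\Wn^2\lesssim\rho_n+\sigma_n$. To evaluate the sums, put $\gamma=\min(-r-s,\frac12-r)>0$. For $s\ne-1/2$,
\[
\rho_n=n^{-2}\sum_{k\le n}k^{2(1-\gamma)-1},\qquad \sigma_n=n^{-2(\alpha-r)}\sum_{k\le n}k^{2(\alpha-r-\gamma)-1},
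\]
and for $s=-1/2$ each summand has an extra factor $\log(2+k)$. Therefore
\begin{equation}\label{eq:kappa}
n^{-2\kappa}\lesssim\rho_n+\sigma_n\lesssim n^{-2\kappa}\log^2n,
\end{equation}
with no logarithm if the minimum defining $\kappa$ is attained only once. If $r<\alpha$, then $\kappa>0$, so $\Wn\to0$ and $\log p_n\to X$ in distribution.

Now let $r\ge\alpha$. Then $\sigma_n\asymp n^{2r-2\alpha}$, so Lemma \ref{lem:tail} shows that $\xi_n:=n^\alpha\|Y_n\|_s$ satisfies $\E\xi_n^2\lesssim1$. The polynomial $J_{(1^n)}$ is a multiple of $\zeta=\prod_je^{i\theta_j}$, and $E_{(1^n)}=\alpha$. Thus, for $t\ge0$,
\[
\E[Y_n(t)\overline{\zeta(0)}]=\pm\sqrt{w((1^n))}\,e^{-\alpha t},
\]
with a sign independent of $t$. Since $|\zeta|=1$ and $w((1^n))\asymp n^{-2\alpha}$ by \eqref{eq:column} below,
\[
\E\|Y_n\|_s\gtrsim\E\Big|\int\chi(t)Y_n(t)\dd t\Big|\gtrsim n^{-\alpha}.
\]
By the Paley--Zygmund inequality, $\xi_n$ does not tend to $0$ in probability, and neither does $n^r\|Y_n\|_s\ge\xi_n$. But $k^r\|F_k\|_s\to0$ as $k\to\infty$, uniformly for $F$ in any compact subset of $\HH$. So $(\log p_n)_n$ is not tight, which completes the proof of (i).

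\subsection{The lower bound}

We first conclude, using Lemmas \ref{lem:second} and \ref{lem:third} below. Summing Lemma \ref{lem:second} with weights $k^{2r}$ gives $\Wn^2\gtrsim\rho_n\gtrsim d_n$ if $\beta\ne2$, and $\Wn^2\gtrsim d_n$ if $\beta=2$. In both cases Lemma \ref{lem:tail}, \eqref{eq:dn} and the triangle inequality give
\[
\sqrt{\sigma_n}\lesssim\Wn+\sqrt{d_n}\lesssim\Wn .
\]
It remains to show that $\Wn^2\gtrsim\rho_n$ for $\beta=2$.
\begin{itemize}
\item If $\gamma<1$, then $\rho_n\asymp d_n$ and we are done.
\item If $\gamma>1$, then $\rho_n\asymp n^{-2}$. Lemma \ref{lem:third} with one fixed $K$ gives $\Wn\gtrsim1/n$, in fact for every admissible pair.
\item If $\gamma=1$ and $s>-1/2$, then $r+s=-1$ and $\rho_n\asymp n^{-2}\log n$. By Lemma \ref{lem:third}, each of the disjoint blocks $[K,4K)$ with $K=4^j\in[12/T,\sqrt n]$, $j\geq0$, contributes $\gtrsim n^{-2}$ under every coupling.
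\end{itemize}
The only other case is $r=-1/2$, $s\le-1/2$, which is the one excluded in (ii). This proves Theorem \ref{thm:main}. Corollary \ref{cor} follows from the evaluation of the sums leading to \eqref{eq:kappa}. In the excluded case $\kappa=1$, and we have just seen that $\Wn\gtrsim1/n$.

\begin{lemma}\label{lem:second}
Under every coupling, $\E\|Y_k-A_k\|_s^2\gtrsim k\phi_s(k)/n^2$ in each of the following cases: $\beta\ne2$ and $k\le\delta n$, for a suitable $\delta=\delta(\beta)>0$; or $\beta=2$ and $n/4<k\le n/2$.
\end{lemma}

\begin{proof}
If $[\,\cdot\,]\lesssim\|\cdot\|_s$ is a seminorm, then
\[
(\E\|Y_k-A_k\|_s^2)^{1/2}\gtrsim\big|(\E[Y_k]^2)^{1/2}-(\E[A_k]^2)^{1/2}\big|,
\]
where $\E[u]^2$ denotes the mean of the squared seminorm. For $k\le n/2$ both means are $\lesssim\phi_s(k)/k$, by \eqref{eq:Ynorm} and Lemma \ref{lem:basic}(b). It is thus enough to find a seminorm for which they differ by $\gtrsim\phi_s(k)/n$.

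Let $\beta\neq2$. By Lemma \ref{lem:basic}, $\pi_\lambda=E_\lambda w(\lambda)/\alpha$ is a probability measure on partitions of $k$, and $u_\lambda=E_\lambda/k-1$ is $O(k/n)$. From $\sum_\lambda\pi_\lambda(1+u_\lambda)^{-1}=\frac k\alpha\E|Y_k(0)|^2$ we get $\sum_\lambda\pi_\lambda u_\lambda=(\alpha-1)k/n+O(k^2/n^2)$. With $v=k^2/(k^2+\omega^2)$, it follows that, uniformly in $\omega$,
\[
\frac{g_k(\omega)}{g_k^\infty(\omega)}=\sum_\lambda\frac{\pi_\lambda}{1+v(2u_\lambda+u_\lambda^2)}=1+2v\Big((1-\alpha)\frac kn+O\Big(\frac{k^2}{n^2}\Big)\Big).
\]
For $k\le\delta n$ with $\delta$ small, $g_k-g_k^\infty$ thus has constant sign, and has modulus $\gtrsim1/(kn)$ for $|\omega|\le k$. By \eqref{eq:cutoff} and \eqref{eq:phi}, the seminorm $[u]=\|\chi u\|_{H^s(\R)}$ has the required property.

Let $\beta=2$ and $n/4<k\le n/2$. Then $\vartheta_\lambda=0$ unless $\lambda=(k-j,1^j)$ with $0\le j<k$. For these partitions $w(\lambda)=k^{-2}$ and $E_\lambda=y_j:=k+k(k-1-2j)/n\in[k/2,3k/2]$. With $h(y)=y/(y^2+\omega^2)$ we have
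\[
g_k(\omega)-g_k^\infty(\omega)=\frac2{k^2}\sum_{j=0}^{k-1}\big(h(y_j)-h(k)\big).
\]
This is $O(k^{-2})$ for all $\omega$. For $|\omega|\le k/4$ it is $\gtrsim k^{-2}$, because the $y_j$ have mean $k$ and variance $\asymp k^2$, while $h''(y)=2y(y^2-3\omega^2)/(y^2+\omega^2)^3\gtrsim k^{-3}$ on $[k/2,3k/2]$. As $|\hat\chi|^2$ is integrable and $k$ is large, $|\hat\chi|^2*(g_k-g_k^\infty)\gtrsim k^{-2}$ on $[-k/8,k/8]$. By \eqref{eq:cutoff} and \eqref{eq:phi} we can take $[u]^2=\int_{|\omega|\le k/8}\jo^{2s}|\widehat{\chi u}(\omega)|^2\dd\omega$.
\end{proof}

\begin{lemma}\label{lem:third}
Let $\beta=2$, and let $K$ be an integer with $12/T\le K\le\sqrt n$. Under every coupling,
\[
\sum_{K\le k<4K}\E\|Y_k-A_k\|_s^2\gtrsim K^{2s+2}/n^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a three-time correlation.} Here $N_\lambda=1$, so in degrees at most $n$ the $L^2$ inner product of the ensemble is $\langle\cdot,\cdot\rangle_1$. (This is the moment identity of Diaconis and Shahshahani \cite{DS}.) In degree $d\le4K$, write $L=-d-\mathcal V/n$. By (J4) the operator norm of $\mathcal V$ is at most $d^2$, and by \eqref{eq:LP} we have $\mathcal VP_d=d\sum_{j=1}^{d-1}P_jP_{d-j}$.

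Let $K\le k,l<2K$, and let $t_1<t_2<t_3$ have gaps $a=t_2-t_1$ and $b=t_3-t_2$ at most $5/K$. By reversibility and the Markov property at time $t_2$,
\[
\E[P_k(t_1)P_l(t_2)\overline{P_{k+l}(t_3)}]=e^{-ka-(k+l)b}\big\langle GP_l,\,e^{-b\mathcal V/n}P_{k+l}\big\rangle_1,\qquad G:=e^{-a\mathcal V/n}P_k .
\]
In operator norm, $e^{-a\mathcal V/n}=I+O(K/n)$ and $e^{-b\mathcal V/n}=I-b\mathcal V/n+O(K^2/n^2)$. In the basis of products of power sums we see three further facts: multiplication by $P_l$ has norm at most $\sqrt{k+l}$ in degree $k$; $\langle GP_l,P_{k+l}\rangle_1=0$; and $\langle P_kP_l,\mathcal VP_{k+l}\rangle_1=2kl(k+l)$. So the inner product above is $-2kl(k+l)b/n+O(K^{7/2}/n^2)$, and
\begin{equation}\label{eq:three}
\E[Y_k(t_1)Y_l(t_2)\overline{Y_{k+l}(t_3)}]=\frac2n\,\Phi+O\Big(\frac{\sqrt K}{n^2}\Big),\qquad\Phi:=(t_3-t_2)e^{kt_1+lt_2-(k+l)t_3}.
\end{equation}
If in addition $b\ge3/K$, then
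\begin{equation}\label{eq:sign}
-\partial_{t_1}\partial_{t_2}\partial_{t_3}\Phi=k\big(l(k+l)b-k-2l\big)e^{-ka-(k+l)b}\gtrsim K^2 .
\end{equation}

\emph{Step 2: a cubic functional.} Fix a nonzero $\varphi\ge0$ in $C_c^\infty((0,1))$, and let $\psi(u)=K\varphi'(Ku)$. Let $(\tau_1,\tau_2,\tau_3)=(0,1,5)/K$, $I_1=I_2=[K,2K)$ and $I_3=[2K,4K)$. For $F\in\HH$ and $t\in[0,T/2]$ define
\[
F^{(j)}(t,\theta)=\sum_{k\in I_j}e^{-ik\theta}\int\psi(u)F_k(t+\tau_j+u)\dd u,\qquad
\Psi(F)=\int_0^{T/2}\!\!\int_0^{2\pi}F^{(1)}F^{(2)}\overline{F^{(3)}}\,\frac{\mathrm d\theta}{2\pi}\dd t .
\]
Only times in $(0,T)$ occur. Since $X$ and $-X$ have the same law, $\E\Psi(X)=0$. The expectation $\E\Psi(\log p_n)$ is a sum over the $K^2$ pairs $(k,l)\in I_1\times I_2$, and the times in each term satisfy $0<a<2/K$ and $3/K<b<5/K$. Insert \eqref{eq:three}, and integrate the main term by parts once in each time variable. By \eqref{eq:sign} it contributes $\gtrsim n^{-1}K^2K^{-3}=1/(nK)$. As $\|\psi\|_{L^1}\lesssim1$, the error contributes $O(\sqrt K/n^2)$, which is negligible for $K\le\sqrt n$. Hence
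\begin{equation}\label{eq:Psi}
|\E\Psi(\log p_n)-\E\Psi(X)|\gtrsim K/n .
\end{equation}

\emph{Step 3: continuity of $\Psi$.} Since $8K\le n$, the fourth absolute moment of $\sum_{k\in I_j}Y_k(t)e^{-ik\theta}$ has its Gaussian value $2(\sum_{k\in I_j}1/k)^2\lesssim1$. By Minkowski's inequality, $\E|F^{(j)}(t,\theta)|^4\lesssim1$ both for $F=\log p_n$ and for $F=X$. Next, $|\hat\psi(\omega)|=|\omega/K|\,|\hat\varphi(\omega/K)|\lesssim K^{-s}\jo^s$, because $s<1$. Applying Plancherel's theorem to extensions of the $F_k$, we get for every $F$
\[
\|F^{(j)}\|_{L^2([0,T/2]\times S^1)}^2\lesssim K^{-2s}\sum_{K\le k<4K}\|F_k\|_s^2 .
\]
Now replace $\log p_n$ by $X$ in one factor of $\Psi$ at a time, and use H\"older's inequality with exponents $2,4,4$. The left side of \eqref{eq:Psi} is then $\lesssim K^{-s}(\sum_{K\le k<4K}\E\|Y_k-A_k\|_s^2)^{1/2}$, which proves the lemma.
\end{proof}

\section{A factorisation of the spectral weights}

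It remains to control the partitions in \eqref{eq:cov} which are large but have small $E_\lambda$. They are close to a rectangle $(m^n)$, and we show that their weights factorise over the two right-hand corners of the rectangle. Grouping states in this way is an idea from the physics of one-dimensional quantum liquids \cite{SPCI,KKMST}. What we need is a finite-$n$ bound that holds for every real $\alpha>0$ and can be summed over $m$. In this section constants depend only on $\beta$.

For a partition $\mu$, possibly empty, and $z\in\R$, let $Z_z(\mu)=j_\mu^{-1}\prod_{x\in\mu}(z+c_x)^2$. These are the weights of Kerov's $z$-measures \cite{Kerov}. By (J1) and (J2), that is by the Cauchy identity,
\begin{equation}\label{eq:cauchy}
\sum_\mu Z_z(\mu)u^{|\mu|}=\exp\Big(\sum_{k\ge1}\frac{z^2u^k}{\alpha k}\Big)=(1-u)^{-z^2/\alpha}.
\end{equation}
Let $m\ge1$ be an integer and let $\mu,\eta$ be partitions with
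\begin{equation}\label{eq:range}
\alpha m\le n/4,\qquad|\mu|+|\eta|\le n/4,\qquad\eta_1\le m .
\end{equation}
We write $[m,\mu,\eta]$ for the partition with rows $m+\mu_i-\eta_{n+1-i}$, $1\le i\le n$. Its columns have lengths $n-\eta_m',\dots,n-\eta_1',\mu_1',\mu_2',\dots$, so different triples give different partitions.

\begin{lemma}\label{lem:factor}
Under \eqref{eq:range}, $\ w([m,\mu,\eta])=e^{O(m)}\,w((m^n))\,Z_{\alpha m}(\mu)\,Z_{-\alpha m}(\eta)$.
\end{lemma}

\begin{proof}
Put $D(\lambda)=j_\lambda^{-1}\prod_{x\in\lambda}(n+c_x)(n+c_x+\alpha-1)$, with $D(\emptyset)=1$. Then
\begin{equation}\label{eq:wD}
w(\lambda)=\alpha^2D(\lambda)\,\vartheta_\lambda^2\prod_{x\in\lambda}(n+c_x+\alpha-1)^{-2}.
\end{equation}
We use the classical product formula
\begin{equation}\label{eq:D}
D(\lambda)=\prod_{1\le i<i'\le n}\ \prod_{u=0}^{\lambda_i-\lambda_{i'}-1}G_{i'-i}(u),\qquad
G_d(u):=\prod_{b\in(1,\alpha)}\frac{\alpha u+d+b}{\alpha u+d-1+b},
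\end{equation}
where the last product has the two factors $b=1$ and $b=\alpha$. To verify it, fix $i$ and $u<\lambda_i$, and let $\ell$ be the leg of the cell of row $i$ with arm $u$. The rows with $\lambda_i-\lambda_{i'}>u$ are those with $i'>i+\ell$. For each $b$, the product over these rows telescopes to $(\alpha u+n-i+b)/(\alpha u+\ell+b)$. Multiplying over $i$, $u$ and $b$ gives $D(\lambda)$. In particular $D((m^n))=1$.

Now let $\lambda=[m,\mu,\eta]$. For $i<i'$ we have $\lambda_i-\lambda_{i'}=y+y'$, with $y=\mu_i-\mu_{i'}$ and $y'=\eta_{n+1-i'}-\eta_{n+1-i}$. By \eqref{eq:D}, the pair $(i,i')$ contributes the factor $\prod_{u=0}^{y-1}G_{i'-i}(u+y')/G_{i'-i}(u)$ to the ratio $D(\lambda)/(D(\mu)D(\eta))$. This factor is $1$ unless $y,y'>0$, which forces $i'-i\ge n/2$. For $d\ge n/2$ we have $|(\log G_d)'|\lesssim n^{-2}$ on $[0,\infty)$. Hence
\[
\Big|\log\frac{D(\lambda)}{D(\mu)D(\eta)}\Big|\lesssim\frac1{n^2}\sum_{i,i'}\mu_i\,\eta_{n+1-i'}\le1 .
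\]

To pass from $(m^n)$ to $\lambda$, we add a cell of content $\alpha m+c_x$ for each $x\in\mu$, and remove a cell of content $-(n+c_x+\alpha-1-\alpha m)$ for each $x\in\eta$. Writing $y_x=n+c_x+\alpha-1$, we obtain from \eqref{eq:wD} the exact identity
\[
w(\lambda)=w((m^n))Z_{\alpha m}(\mu)Z_{-\alpha m}(\eta)\,\frac{D(\lambda)}{D(\mu)D(\eta)}
\prod_{x\in\mu}\frac{y_x(y_x+1-\alpha)}{(y_x+\alpha m)^2}\prod_{x\in\eta}\frac{y_x(y_x+1-\alpha)}{(y_x-\alpha m)^2}.
\]
Here $y_x\ge3n/4$ and $\alpha m\le n/4$. So no removed cell has zero content, and the identity holds even if $w((m^n))=0$. The last two products have at most $n/4$ factors in total, each equal to $e^{O(m/n)}$.
\end{proof}

Formula \eqref{eq:wD} also gives
\begin{equation}\label{eq:column}
w((1^n))=\Big(\frac{\Gamma(1+\alpha)\Gamma(n)}{\Gamma(n+\alpha)}\Big)^2\asymp n^{-2\alpha}.
\end{equation}

\begin{proposition}\label{prop:slow}
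\begin{enumerate}
\item[(a)] For $1\le y\le n/56$,
\[
\sum_{|\lambda|>n/4,\ E_\lambda\le y}\frac{|\lambda|}n\,w(\lambda)\lesssim\Big(\frac yn\Big)^{2\alpha}.
\]
\item[(b)] For each integer $0\le q\le n/4$, the partitions $\lambda=[1,\mu,\eta]$ with $|\mu|+|\eta|=q$ satisfy $3n/4\le|\lambda|\le5n/4$ and $E_\lambda\asymp1+q$. Their total weight is $\asymp n^{-2\alpha}(1+q)^{2\alpha-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $\lambda$, let $m$ be the number of columns longer than $n/2$, and let $q=\sum_j\min(\lambda_j',n-\lambda_j')$. By \eqref{eq:energy},
\begin{equation}\label{eq:Elow}
E_\lambda\ge(q+\alpha m^2)/2 .
\end{equation}
For $\lambda=[m,\mu,\eta]$ this $m$ is the given one, and $q=|\mu|+|\eta|$. Note also that $Z_{-\alpha m}(\eta)=0$ if $\eta_1>m$, since the cell $(1,m+1)$ has content $\alpha m$. So the last condition in \eqref{eq:range} can be ignored when we sum Lemma \ref{lem:factor}.

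(b) For $m=1$, \eqref{eq:energy} gives $E_\lambda\le q+\alpha(n+2q+q^2)/n\lesssim1+q$, and \eqref{eq:Elow} gives the reverse bound. By Lemma \ref{lem:factor}, \eqref{eq:cauchy} and \eqref{eq:column}, the total weight is comparable to $n^{-2\alpha}$ times the coefficient of $u^q$ in $(1-u)^{-2\alpha}$. That coefficient is $\asymp(1+q)^{2\alpha-1}$.

(a) Let $N=\lfloor n/4\rfloor$. For $1\le m\le n/(4\alpha)$ and an integer $0\le Q\le N$, let $\Sigma_m(Q)$ be the total weight of the partitions $[m,\mu,\eta]$ with $|\mu|+|\eta|\le Q$. Put $\tau=2\alpha m^2$. By Lemma \ref{lem:factor} and \eqref{eq:cauchy},
\[
\Sigma_m(Q)=e^{O(m)}\,w((m^n))\prod_{i=1}^Q\frac{i+\tau}i .
\]
All these partitions have size at least $3n/4$, so $\Sigma_m(N)\lesssim1$ by Lemma \ref{lem:basic}(c). Comparing $Q$ with $N$, and using $i/(i+\tau)\le e^{-\tau/(i+\tau)}$, we find
\begin{equation}\label{eq:Sigma}
\Sigma_m(Q)\lesssim e^{Cm}\prod_{i=Q+1}^N\frac i{i+\tau}\le e^{Cm}\Big(\frac{Q+1+\tau}{N+1+\tau}\Big)^\tau .
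\end{equation}
Suppose that $|\lambda|>n/4$ and $E_\lambda\le y$. By \eqref{eq:Elow}, $q\le2y$ and $\tau\le4y$. Also $m\ge1$, since otherwise $|\lambda|=q\le n/4$. So $\lambda=[m,\mu,\eta]$ for a triple satisfying \eqref{eq:range}, and $|\lambda|\le2mn$. By \eqref{eq:Sigma} with $Q=\lfloor2y\rfloor$, the sum in (a) is at most a constant times
\[
\sum_{m\ge1}me^{Cm}\Big(\frac{28y}n\Big)^{2\alpha m^2}\le\Big(\frac{28y}n\Big)^{2\alpha}\sum_{m\ge1}me^{Cm}2^{-2\alpha(m^2-1)}\lesssim\Big(\frac yn\Big)^{2\alpha}.\qedhere
\]
\end{proof}

\end{document}
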